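# HLD: Sharp Thresholds for Backpropagation through Black-Box Optimization Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial solver inside a neural network is commonly trained with a surrogate derivative, computed from the loss gradient at the solver's output. We determine how well any method of this kind can perform. Suppose that the curvature of the loss lies between $m$ and $L$, that solutions have squared norm at most $r$, and that the forward pass averages $k$ solver outputs. The smallest excess over the best discrete solution that can be guaranteed with subexponentially many loss evaluations is then $\frac r2(L/k-m)_+$. If $m>0$ and the convex relaxation is tight, the optimum can be recovered exactly when $L/m<(\sqrt k+\sqrt{k+1})^2$, and recovery takes exponentially many evaluations above this value. For the usual forward pass, the threshold is $3+2\sqrt2$. The upper bounds hold for every solver and are attained by a deterministic method, *Herded Lagrangian Descent* (HLD). The lower bounds hold for every backward pass, already for subset selection, shortest paths and matchings.

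## 1 Introduction

Solvers for paths, matchings and rankings can be used as layers of a prediction model. Their output is piecewise constant in the predicted costs, so training relies on a substitute for the derivative (Vlastelica et al., 2020; Berthet et al., 2020; Niepert et al., 2021; Sahoo et al., 2023). Paulus, Martius and Musil (2024) brought several of these substitutes together in *Lagrangian Proximal Gradient Descent* (LPGD). It linearizes the loss at the current solution and differentiates an envelope of that linearization. Since the linearization point moves during training, their analysis leaves open whether the loss is ever minimized.

All these methods see the loss only at the point returned by the forward pass. That point is one solver output or, for perturbed optimizers, an average of $k$ outputs. We ask whether this information suffices for training, and how large $k$ has to be.

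Our main contribution is an answer with exact constants. Let the curvature of the loss lie in $[m,L]$, where $m$ may be negative, and write $\kappa=L/m$ when $m>0$.

| Goal | Efficient for every solver | Exponentially many loss evaluations needed |
|---|---|---|
| Excess $E$ over the best discrete solution | $E>\frac r2(L/k-m)_+$ | $E<\frac r2(L/k-m)$ |
| Arbitrarily small excess | $k\ge\kappa$ | $k<\kappa$ |
| Exact recovery when the relaxation is tight | $k>\frac{(\kappa-1)^2}{4\kappa}$ | $k<\frac{(\kappa-1)^2}{4\kappa}$ |

In particular, no change to the backward pass of LPGD can guarantee efficient recovery once $\kappa>3+2\sqrt2$. Below this value a suitable backward pass always succeeds, although LPGD itself can fail at $\kappa=1$.

The upper bounds come from a forward pass in which each solver call corrects the rounding error of the earlier calls. For $k\ge\kappa$, the corresponding backward pass satisfies a subgradient inequality with respect to *every* feasible solution. The layer can then be trained by online convex optimization, at a rate with no explicit dependence on the dimension or the number of solutions.

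## 2 Related work

Finite-time guarantees for optimization layers mostly concern strongly convex inner problems and give stationary points (Kornowski et al., 2024; Zhao et al., 2025). Global guarantees for combinatorial layers are available when the target solutions are observed (Bärmann et al., 2018; Blondel et al., 2020; Cai et al., 2026). We consider a solver that is supervised only through a downstream loss.

The closest global results concern sparsity and rank constraints. Liu & Barber (2020) match the best sparse or low-rank solution after enlarging the sparsity or rank by a factor of about $2\kappa$. They prove this optimal among thresholding iterations. Axiotis & Sviridenko (2022) obtain a sparsity factor $O(\kappa)$ by adaptive regularization. For problems with a low-rank minimizer, Zhang (2022) shows that the Burer–Monteiro factorization has no spurious local minima once the rank is enlarged by a factor exceeding $(\kappa-1)^2/4$.

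Our upper bounds apply to arbitrary feasible sets, and our lower bounds apply to arbitrary update rules. To our knowledge, neither threshold was known for black-box layers. Appendix B gives the origins of the individual ingredients.

## 3 Problem Setup

The embedded problem is
$$x^*(c)\in\arg\min_{x\in\mathcal X}\langle c,x\rangle ,$$
where $\mathcal X\subseteq\{0,1\}^n$ is accessed through a solver. Since $\|x\|^2=\langle\mathbf 1,x\rangle$ on $\mathcal X$, one solver call also finds a point of $\mathcal X$ nearest to any given vector. Our upper bounds use only this operation, so they hold for every nonempty closed set with a nearest-point oracle. Ties may be broken arbitrarily. Norms are Euclidean, and Frobenius for matrices.

We divide the loss by $L$, so that $L=1$ from now on. For $m\in[-1,1]$, let $\mathcal F_m$ be the class of differentiable $\ell\colon\mathbb R^n\to\mathbb R$ with
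$$\tfrac m2\|x'-x\|^2\le \ell(x')-\ell(x)-\langle\nabla\ell(x),x'-x\rangle\le\tfrac12\|x'-x\|^2 \tag{1}$$
for all $x,x'$. For $m>0$, the relaxation is *tight at* $y\in\mathcal X$ if $y$ minimizes $\ell$ over $\operatorname{conv}\mathcal X$. Equivalently,
$$\langle\nabla\ell(y),x-y\rangle\ge0\quad\text{for all }x\in\mathcal X. \tag{2}$$

A *$k$-mixture* is a convex combination of at most $k$ points of $\mathcal X$. A *$k$-mixture method* is an adaptive, possibly randomized algorithm that evaluates $\ell$ only at $k$-mixtures and returns a $k$-mixture. An evaluation reveals the value and every derivative that exists at the point. The method knows $\mathcal X$ and $m$, and it may use unlimited computation and solver calls.

On a combinatorial layer, Blackbox Backpropagation, straight-through estimators and all variants of LPGD have $k=1$, whatever backbone and optimizer they use. A perturbed optimizer with $k$ samples is a $k$-mixture method.

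## 4 Background: Curvature Bounds & Moreau Envelopes

Set
$$M=\frac{1+m}2,\qquad \lambda=\Big(\frac1k-m\Big)_+ ,$$
and, when $m>0$,
$$\kappa=\frac1m,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad \gamma=1-\frac{k+1}{k}\,q^2 .$$
Rearranging gives
$$\gamma>0\iff k>\frac{(\kappa-1)^2}{4\kappa}\iff\kappa<\big(\sqrt k+\sqrt{k+1}\big)^2 .$$

We use two standard facts. First, co-coercivity of the gradient of $\ell-\frac m2\|\cdot\|^2$ (Nesterov, 2004, Theorem 2.1.5) gives, for $\ell\in\mathcal F_m$,
$$\|\nabla\ell(x)-\nabla\ell(x')-M(x-x')\|\le\tfrac{1-m}2\|x-x'\| . \tag{3}$$
In particular, $\nabla\ell$ is 1-Lipschitz.

Second, let $h$ be finite and convex. Its Moreau envelope $x\mapsto\min_p\,[h(p)+\frac12\|x-p\|^2]$ is convex and has a 1-Lipschitz gradient. The minimizing $p$ is characterized by $x-p\in\partial h(p)$.

## 5 Method

### 5.1 Herded Forward Pass

The layer has parameters $w=(c,z)$, consisting of a cost $c$ and an *anchor* $z$, both in $\mathbb R^n$. Starting from $e_0=0$, it computes for $j=1,\dots,k$
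$$x_j\in\arg\min_{x\in\mathcal X}\ \langle c,x\rangle+\frac1{2k}\|e_{j-1}+x-z\|^2,\qquad e_j=e_{j-1}+x_j-z. \tag{4}$$
It returns $\bar x=\frac1k\sum_jx_j$. The residual $e_j$ is the accumulated deviation from the anchor, and $e_k=k(\bar x-z)$. For binary solutions, (4) is a call to the original solver with cost $c+(e_{j-1}-z+\frac12\mathbf 1)/k$.

### 5.2 Herded Lagrangian Descent

Given the incoming gradient $g=\nabla\ell(\bar x)$, HLD returns $G=(G_c,G_z)$ with
$$G_c=z-\bar x,\qquad G_z=g-c+\lambda z-\frac1{k^2}\sum_{j=0}^{k-1}e_j . \tag{5}$$
The cost acts as a multiplier for the constraint $\bar x=z$. As in LPGD, its update is a target minus the current solution. Here the target is itself learned.

When the relaxation is tight, the multiplier is unnecessary. The variant HLD$_0$ fixes $c=0$ and returns the anchor update
$$H=g-\frac{M}{k(k+1)}\sum_{j=1}^ke_j . \tag{6}$$

**Algorithm 1** Forward and backward pass

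```
function ForwardPass(c, z)
    compute x_1, ..., x_k and e_1, ..., e_k by (4)   // k solver calls
    save c, z and the residuals
    return (x_1 + ... + x_k) / k

function BackwardPass(g)                             // no solver call
    return (5) for HLD, or (6) for HLD_0
```

**Example 1 (Straight-through with commitment).** For $k=1$, update (6) is $\nabla\ell(x_1)+\frac M2(z-x_1)$. This is a straight-through gradient with a commitment term (van den Oord et al., 2017; Yin et al., 2019). Our results show that the weight $M/2$ gives this update the best possible recovery threshold.

**Example 2 (Sparsity and rank).** Let $\mathcal X$ consist of the $s$-sparse vectors or of the matrices of rank at most $s$. Then (4) is hard thresholding or a truncated singular value decomposition, and $\bar x$ has sparsity or rank at most $ks$.

## 6 Method Analysis

We state the upper bounds first and the matching lower bounds afterwards. All proofs are in Appendix C.

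The first result says that $G$ behaves like a subgradient of a convex function, although $\mathcal X$ is arbitrary.

**Theorem 6.1.** *Let $\ell\in\mathcal F_m$ and $y\in\mathcal X$, and put $w^\circ=(\nabla\ell(y),y)$. For every $w$,*
$$\ell(\bar x)-\ell(y)\le\langle G,w-w^\circ\rangle+\frac\lambda2\|y\|^2 .$$
*If $\|w\|\le R$ and $\|w^\circ\|\le R$, then $\|G\|\le12R$.*

The last term of the inequality vanishes when $k\ge\kappa$.

Now let a linear backbone predict $w_t=W_t\mu_t$ from inputs with $\|\mu_t\|\le1$. The inputs and the losses $\ell_t\in\mathcal F_m$ may be arbitrary. Start at $W_1=0$, and let $W_{t+1}$ be the projection of $W_t-\eta G_t\mu_t^\top$ onto the ball of radius $R$.

**Theorem 6.2.** *Let $\eta=1/(12\sqrt T)$. Let $y_t\in\mathcal X$ satisfy $\|y_t\|^2\le r$, and suppose that $w_t^\circ=(\nabla\ell_t(y_t),y_t)$ has norm at most $R$. For every $W$ with $\|W\|\le R$,*
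$$\frac1T\sum_{t=1}^T\big[\ell_t(\bar x_t)-\ell_t(y_t)\big]\le\frac r2\Big(\frac1k-m\Big)_++\frac{12R^2}{\sqrt T}+\frac{12R}T\sum_{t=1}^T\|W\mu_t-w_t^\circ\| .$$
*For a single loss $\ell$, a single such $y$ and $0<\varepsilon<R^2$, the ellipsoid method with cuts $G$ finds a $k$-mixture of loss at most $\ell(y)+\lambda r/2+\varepsilon$ in $O(n^2\log(24R^2/\varepsilon))$ evaluations.*

For a single loss, take $\mu_t=1$ and $W=w^\circ$, so that the last sum vanishes. With $k=\lceil\kappa\rceil$, gradient descent then matches the best discrete solution up to $12R^2/\sqrt T$.

A tight relaxation needs only about a quarter as many solver calls, and convergence is linear.

**Theorem 6.3.** *Let $m>0$ and $\gamma>0$, and use HLD$_0$ with step size $\eta=\gamma/(50M)$.*

*(i) Suppose that the relaxation of $\ell\in\mathcal F_m$ is tight at $y$, and put $z^\circ=y-\frac2M\nabla\ell(y)$. From any $z_0$, the iteration $z_{t+1}=z_t-\eta H_t$ satisfies*
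$$\|z_t-z^\circ\|^2\le(1-\gamma^2/100)^t\,\|z_0-z^\circ\|^2 .$$
*Both $\bar x_t$ and the first solver output $x_{1,t}$ lie within $2\|z_t-z^\circ\|$ of $y$. For binary solutions, $x_{1,t}=y$ whenever $t>200\gamma^{-2}\log(2\|z_0-z^\circ\|)$.*

*(ii) Suppose that the relaxation of each $\ell_t\in\mathcal F_m$ is tight at $y_t$, and define $z_t^\circ$ accordingly. Let $z_t=W_t\mu_t$ with $\|\mu_t\|\le1$, $W_1=0$ and $W_{t+1}=W_t-\eta H_t\mu_t^\top$. For every $W$ and $T$,*
$$\sum_{t=1}^T\|x_{1,t}-y_t\|^2\le\frac{800}{\gamma^2}\Big(\|W\|^2+2\sum_{t=1}^T\|W\mu_t-z_t^\circ\|^2\Big).$$

For binary solutions, part (ii) bounds the total number of wrongly predicted coordinates. Part (i) recovers the unobserved target of a training example in logarithmically many passes. Any method that requires target solutions can then be run on the recovered targets, with its guarantees unchanged.

The lower bounds rest on the following property of the feasible set.

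**Definition 6.4.** Let $0<\varepsilon<1$. A finite set $\mathcal X$ is *$(\varepsilon,\delta)$-hiding for $k$* if:

- every $x\in\mathcal X$ has $\|x\|^2=r>0$;
- every $k$-mixture has squared norm at least $r/k$;
- a uniformly random $y\in\mathcal X$ satisfies $\Pr[|\langle x,y\rangle|\ge\varepsilon r]\le\delta$ for every $x\in\operatorname{conv}\mathcal X$.

**Proposition 6.5.** *The following sets are $(\varepsilon,e^{-\varepsilon r/3})$-hiding for every $k$:*

- *the $r$-element subsets of $n\ge4r/\varepsilon$ items;*
- *the paths through $r$ fully connected layers of width at least $4/\varepsilon$, encoded by their vertices;*
- *the perfect matchings of $K_{r,r}$, for $r\ge4e/\varepsilon$.*

*The cube $\{\pm1\}^n$ is $(\varepsilon,2e^{-\varepsilon^2n/2})$-hiding for $k=1$.*

**Theorem 6.6.** *Let $\mathcal X$ be $(\varepsilon,\delta)$-hiding for $k$. Consider a $k$-mixture method that makes at most $N$ evaluations and returns $\hat x$.*

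*(i) For every $m\in[-1,1]$ there is $\ell\in\mathcal F_m$ such that, with probability at least $1-(N+1)\delta$,*
$$\ell(\hat x)-\min_{\mathcal X}\ell\ge\frac r2\Big(\frac1k-m\Big)-2\varepsilon r .$$
*This remains true if evaluations are allowed throughout $\operatorname{conv}\mathcal X$.*

*(ii) Let $m>0$, $\gamma<0$ and $\varepsilon\le|\gamma|/2$. There is $\ell\in\mathcal F_m$ whose minimizer over $\mathbb R^n$ is a point $y\in\mathcal X$, and for which $|\langle\hat x,y\rangle|<\varepsilon r$ with probability at least $1-(N+1)\delta$.*

Part (i) matches Theorem 6.2, including the constant. Its case $k=1$ shows that relaxing and then rounding cannot improve on the worst-case excess of HLD with one solver call per pass.

Part (ii) matches Theorem 6.3. Above the threshold, exponentially many evaluations are needed even to overlap with an $\varepsilon$-fraction of the optimal solution.

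Finally, two standard backward passes fail well below the threshold.

**Proposition 6.7.** *In each case below there are a binary feasible set and a loss whose minimizer over $\mathbb R^n$ is feasible, with the following property. For every constant step size, training from a nonempty open set of initial costs never returns that minimizer.*

*(i) Lower, upper and average LPGD without augmentation, at any temperature $\tau>0$, with $\kappa=1$.*

*(ii) The straight-through update $c\leftarrow c+\eta\nabla\ell(x^*(c))$, with $\kappa$ arbitrarily close to $1$.*

## 7 Conclusion

The worst-case power of black-box backpropagation is governed by the curvature of the loss and by the number of solver outputs averaged in the forward pass. Matching the best discrete solution takes $\lceil\kappa\rceil$ outputs. Recovering the optimum of a tight relaxation takes about $\kappa/4$, and one output suffices for $\kappa<3+2\sqrt2$. HLD and its variant attain these limits for every solver, and no backward pass can exceed them.

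## A Limitations

We report no experiments and do not claim that the iteration counts are optimal. The boundary case $\gamma=0$ remains open. The constraints are fixed, and the solver must accept costs of either sign. For $k>1$, the prediction in Theorem 6.2 is a mixture and need not be feasible.

The backbone guarantees compare with a model that approximates the targets $w_t^\circ$ or $z_t^\circ$. They do not compare with the best pipeline $x^*(W\mu)$. For $\mathcal X=\{0,1\}$ and the squared loss, that stronger guarantee would amount to agnostic learning of halfspaces, which is believed to be intractable (Daniely, 2016).

The lower bounds use specially constructed losses. They do not apply to methods that receive a global description of the loss, such as exact loss-augmented inference.

## B Extended Related Work

**Herding and splitting.** The forward pass is a form of herding (Welling, 2009), which is related to the Frank–Wolfe method (Bach et al., 2012). A continuous copy of the solution, coupled to it by a multiplier, is used in ADMM quantization (Leng et al., 2018) and in projection-free convex optimization (Asgari & Neely, 2022). The new elements here are the residual terms in (5) and (6) and the global inequalities they yield. Theorem 6.2 follows from Theorem 6.1 by the analysis of Zinkevich (2003).

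**Sparse recovery.** The condition $q<\sqrt{k/(k+1)}$ has the same form as the sharp restricted isometry bound of Cai & Zhang (2014) for $\ell_1$ minimization. In Example 2, our enlargement factor $\lceil\kappa\rceil$ is about half that of Liu & Barber (2020) for large $\kappa$. However, they need curvature bounds only on sparse or low-rank points, whereas we assume (1) globally. Unlike Burer–Monteiro methods, HLD stores a dense anchor.

**Lower bounds.** Hiding a direction from a local oracle goes back to Nemirovski & Yudin (1983). The bound $r/k$ on the squared norm of a mixture also underlies the sparsity lower bound for Frank–Wolfe (Jaggi, 2013). The loss in Theorem 6.6(ii) is an explicit instance of smooth convex interpolation (Taylor et al., 2017).

## C Proofs

### Proof of Theorem 6.1

Write $g=\nabla\ell(\bar x)$, $g_y=\nabla\ell(y)$ and $E=k^{-2}\sum_{j=0}^{k-1}e_j$. Comparing $x_j$ with $y$ in (4) gives
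$$\langle c,x_j-y\rangle+\frac{\|e_j\|^2-\|e_{j-1}\|^2}{2k}\le\frac{\langle e_{j-1},y-z\rangle}k+\frac{\|y-z\|^2}{2k}.$$
Average over $j$ and use $e_k=k(\bar x-z)$ to obtain
$$\tfrac12\|\bar x-z\|^2\le\langle c,y-\bar x\rangle+\langle E,y-z\rangle+\tfrac1{2k}\|y-z\|^2 . \tag{7}$$

Next consider the point $\bar x+y-z$. Apply the lower bound in (1) from $\bar x$ and the upper bound from $y$:
$$\ell(\bar x)+\langle g,y-z\rangle+\tfrac m2\|y-z\|^2\le\ell(\bar x+y-z)\le\ell(y)+\langle g_y,\bar x-z\rangle+\tfrac12\|\bar x-z\|^2 .$$
Insert (7) and split $y-\bar x=(y-z)+(z-\bar x)$. This yields
$$\ell(\bar x)-\ell(y)\le\langle g-c-E,z-y\rangle+\langle z-\bar x,c-g_y\rangle+\tfrac\lambda2\|y-z\|^2 .$$
The first claim follows because $\frac12\|y-z\|^2\le\langle z,z-y\rangle+\frac12\|y\|^2$.

For the second claim, completing the square shows that $x_j$ minimizes $\|e_{j-1}+kc+x-z\|$ over $\mathcal X$. Comparison with $y$ and induction give
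$$\|e_j+kc\|\le k\|c\|+j\|y-z\|\le(k+2j)R .$$
Hence $\|c+E\|\le2R$ and $\|G_c\|=\|e_k\|/k\le4R$. Moreover, $\|g\|\le\|g_y\|+\|\bar x-y\|\le7R$ and $\lambda\le2$. Thus $\|G_z\|\le11R$ and $\|G\|\le12R$. ∎

### Proof of Theorem 6.2

Projection does not increase the distance to $W$, so
$$\|W_{t+1}-W\|^2\le\|W_t-W\|^2-2\eta\langle G_t,w_t-W\mu_t\rangle+144\eta^2R^2 .$$
Summing gives
$$\sum_t\langle G_t,w_t-W\mu_t\rangle\le\frac{R^2}{2\eta}+72\eta R^2T=12R^2\sqrt T .$$
Add the inequalities $\langle G_t,W\mu_t-w_t^\circ\rangle\le12R\|W\mu_t-w_t^\circ\|$ and apply Theorem 6.1.

For the second statement, run the ellipsoid method from the ball $B\subset\mathbb R^{2n}$ of radius $R$. Cut with $G$ at centers inside $B$, and with a hyperplane separating the center from $B$ otherwise.

Suppose that every evaluated loss exceeds $\ell(y)+\lambda r/2+\varepsilon$. By Theorem 6.1, $\langle G,w-w'\rangle>0$ for every evaluated center $w$ and every $w'$ within $\varepsilon/(12R)$ of $w^\circ$. Hence the set $w^\circ+\theta(B-w^\circ)\subseteq B$ with $\theta=\varepsilon/(24R^2)$ is never cut. Its volume is $\theta^{2n}\operatorname{vol}B$. Each step multiplies the volume of the ellipsoid by at most $e^{-1/(4n+2)}$, so this can last only $O(n^2\log(1/\theta))$ steps. Return the best evaluated point. ∎

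### Proof of Theorem 6.3

Fix a loss whose relaxation is tight at $y$, and put $u=z-z^\circ$. We first prove
$$\langle H,u\rangle\ge\tfrac{M\gamma}2\|u\|^2,\qquad\|H\|\le5M\|u\|,\qquad\|x_1-y\|,\ \|\bar x-y\|\le2\|u\| . \tag{8}$$

With $c=0$ the method commutes with translations, so assume $y=0$. Define
$$S_j=\sum_{i\le j}x_i,\qquad\tilde x=\frac2{k(k+1)}\sum_{j=1}^kj\,x_j .$$
The point $x_j$ is at least as close to $jz-S_{j-1}$ as $0$ is. Also, (2) gives $\langle x_j,z\rangle\le\langle x_j,u\rangle$. Together these give
$$\|x_j\|^2+2\langle x_j,S_{j-1}\rangle\le2j\langle x_j,u\rangle . \tag{9}$$
The left side equals $\|S_j\|^2-\|S_{j-1}\|^2$, so summation yields
$$\langle\tilde x,u\rangle\ge\tfrac k{k+1}\|\bar x\|^2 . \tag{10}$$

Inequality (9) is also equivalent to $\|S_j-ju\|\le\|S_{j-1}-ju\|$. By induction, $\|S_j-ju\|\le j\|u\|$, which proves the last part of (8). The identity
$$\tilde x-u=\frac2{k(k+1)}\Big[k(S_k-ku)-\sum_{j<k}(S_j-ju)\Big]$$
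then gives $\|\tilde x-u\|\le3\|u\|$.

Since $e_j=S_j-jz$, we have $\sum_{j=1}^ke_j=k(k+1)\big[\bar x-\frac12(\tilde x+z)\big]$. Therefore
$$H=\big[\nabla\ell(\bar x)-\nabla\ell(0)-M\bar x\big]+\tfrac M2(\tilde x+u).$$
By (3), the bracket has norm at most $Mq\|\bar x\|$. Thus $\|H\|\le M(2+\frac52)\|u\|$. By (10),
$$\frac{\langle H,u\rangle}M\ge\frac{\|u\|^2}2+\frac k{2(k+1)}\|\bar x\|^2-q\|\bar x\|\|u\|\ge\frac\gamma2\|u\|^2 ,$$
where the last step minimizes over $\|\bar x\|$. This proves (8).

For (i), (8) and $\eta M=\gamma/50$ give
$$\|u-\eta H\|^2\le(1-\eta M\gamma+25\eta^2M^2)\|u\|^2=(1-\gamma^2/100)\|u\|^2 .$$
Distinct binary points are at distance at least $1$, so $x_1=y$ once $\|u\|<\frac12$.

For (ii), put $b_t=\|W\mu_t-z_t^\circ\|$. The same expansion gives
$$\|W_{t+1}-W\|^2-\|W_t-W\|^2\le-\frac{\gamma^2}{100}\|u_t\|^2+\frac\gamma5\|u_t\|b_t\le-\frac{\gamma^2}{200}\|u_t\|^2+2b_t^2 .$$
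Sum over $t$ and use $\|x_{1,t}-y_t\|^2\le4\|u_t\|^2$. ∎

### Proof of Proposition 6.5

In the three binary examples every solution has $r$ ones, and inner products between solutions are nonnegative. A mixture with weights $a_1,\dots,a_k$ therefore has squared norm at least $r\sum_ia_i^2\ge r/k$.

A uniformly random solution contains any $j$ given coordinates with probability at most $p^j$. For subsets, $p=r/n$. For paths, $p$ is the reciprocal of the width. For matchings, $p=e/r$, because $(r-j)!/r!\le(e/r)^j$. In each case $p\le\varepsilon/4$.

For $x\in\mathcal X$, it follows that
$$\mathbb E\,2^{\langle x,y\rangle}=\sum_{S\subseteq\operatorname{supp}x}\Pr[S\subseteq\operatorname{supp}y]\le(1+p)^r .$$
The left side is convex in $x$, so the bound extends to $\operatorname{conv}\mathcal X$. Markov's inequality gives
$$\Pr[\langle x,y\rangle\ge\varepsilon r]\le e^{pr}2^{-\varepsilon r}\le e^{-\varepsilon r/3}.$$
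For the cube, the claim is Hoeffding's inequality. ∎

### Proof of Theorem 6.6

In each part we construct losses $\ell_y\in\mathcal F_m$, indexed by $y\in\mathcal X$, and a function $\ell_0$ independent of $y$. The two will agree in a neighborhood of every permitted query $x$ with $|\langle x,y\rangle|<\varepsilon r$.

Given such losses, run the method on $\ell_0$ and draw $y$ uniformly and independently. With probability at least $1-(N+1)\delta$, all queries and the output satisfy $|\langle x,y\rangle|<\varepsilon r$. On this event, the run on $\ell_y$ with the same random seed is identical. By averaging, there is a fixed $y$ for which the run on $\ell_y$ has $|\langle\hat x,y\rangle|<\varepsilon r$ with at least that probability.

*Part (i).* Take
$$\ell_0(x)=\tfrac12\|x\|^2,\qquad\ell_y(x)=\tfrac12\|x\|^2-\frac{1-m}{2r}\big(\langle x,y\rangle-\varepsilon r\big)_+^2 .$$
The subtracted term is convex with a $(1-m)$-Lipschitz gradient, so $\ell_y\in\mathcal F_m$. On the event above, $\ell_y(\hat x)=\frac12\|\hat x\|^2\ge r/(2k)$. On the other hand,
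$$\ell_y(y)=\tfrac r2\big[1-(1-m)(1-\varepsilon)^2\big]\le\tfrac{mr}2+2\varepsilon r .$$
Subtracting proves (i).

*Part (ii).* Rescale so that $r=1$. Since $\gamma<0$, we have $0<q<1$. Put $\nu=1/(\kappa-1)$, so that $1+2\nu=1/q$, and define
$$s=4\nu(1+\nu)+2(1+2\nu)\varepsilon=q^{-2}-1+2\varepsilon/q .$$
We have $2\varepsilon/q<|\gamma|/q^2=1+\frac1k-q^{-2}$, and hence $s<1/k$. The open set
$$\mathcal O=\{x:\ \|x\|^2>s,\ |\langle x,y\rangle|<\varepsilon\}$$
therefore contains every $k$-mixture with $|\langle x,y\rangle|<\varepsilon$.

Set
$$p_x=\tfrac x2-\nu y,\qquad C=\tfrac12\big(\tfrac s4-\nu\varepsilon+\nu^2\big),\qquad Q(p)=\tfrac12\|p+2\nu y\|^2-C .$$
For $x\in\mathcal O$, the function $A_x(p)=Q(p)-\frac12\|p-p_x\|^2$ is affine in $p$ and at most $Q$. Consequently
$$h=\max\Big\{0,\ \sup_{x\in\mathcal O}A_x\Big\}$$
is finite and convex. Define
$$f_y(x)=\tfrac\nu2\|x-y\|^2+\min_p\big[h(p)+\tfrac12\|x-p\|^2\big].$$
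The curvature of $f_y$ lies in $[\nu,1+\nu]$, and $\nu/(1+\nu)=m$. Thus $\ell_y=f_y/(1+\nu)$ belongs to $\mathcal F_m$.

We first check that $y$ is the minimizer. For $x\in\mathcal O$,
$$2A_x(y)=(1+2\nu)^2-2C-\big\|(1+\nu)y-\tfrac x2\big\|^2\le2\nu(1+\nu)+(1+2\nu)\varepsilon-\tfrac s2=0 .$$
Hence $h(y)=0$ and $f_y(y)=0$, while $f_y>0$ elsewhere.

It remains to compute $f_y$ on $\mathcal O$. For $x\in\mathcal O$,
$$Q(p_x)=\tfrac12\big\|\tfrac x2+\nu y\big\|^2-C\ge0,$$
so $h(p_x)=A_x(p_x)=Q(p_x)$. The slope of $A_x$ is $p_x+2\nu y=x-p_x$. This vector is therefore a subgradient of $h$ at $p_x$, and $p_x$ attains the minimum in the definition of $f_y(x)$. It follows that
$$f_y(x)=\tfrac\nu2\|x-y\|^2+\big\|\tfrac x2+\nu y\big\|^2-C=\big(\tfrac\nu2+\tfrac14\big)\|x\|^2+\tfrac\nu2+\nu^2-C .$$
The right side does not depend on $y$. Dividing it by $1+\nu$ gives the required $\ell_0$. ∎

### Proof of Proposition 6.7

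Let $b_1,\dots,b_n$ be the standard basis and $\mathcal X=\{0,b_1,\dots,b_n\}$. In both parts the minimizer of the loss is $0$. While all costs are negative, the solver returns some $b_i$ with $c_i$ minimal.

*Part (i).* Take $n=2$ and $\ell(x)=\frac12\|x\|^2$. At $x^*(c)=b_i$, the lower and upper LPGD gradients are
$$\tfrac1\tau\big[x^*(c+\tau b_i)-b_i\big]\quad\text{and}\quad\tfrac1\tau\big[b_i-x^*(c-\tau b_i)\big],$$
and average LPGD uses their mean. The upper gradient is zero. Since the other cost is negative, $x^*(c+\tau b_i)\ne0$.

Each step therefore preserves the mean cost and raises only a smallest coordinate, by at most $\eta/\tau$. If both initial costs are below $-\eta/\tau$, all costs stay negative forever.

*Part (ii).* Fix a smooth function $\chi$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Let
$$\ell(x)=\tfrac12\|x\|^2-\chi(\|x\|^2)\,\langle\mathbf 1,x\rangle/n .$$
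The Hessian of the second term has operator norm $O(n^{-1/2})$, so $\kappa\to1$ as $n\to\infty$. We have $\nabla\ell(0)=0$ and $\nabla\ell(b_i)=b_i-\mathbf 1/n$.

Each step preserves the mean cost and raises only a smallest coordinate, by less than $\eta$. If all initial costs are below $-\eta$, they stay negative forever. ∎
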